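# When Can a Conditionally Representative Classifier Be Learned? Cycles, Minimax Rates and the Role of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is conditionally representative if predicted and true labels have the same law given a context variable. We determine for which classes of classifiers with $K$ labels such a rule can be learned without assumptions on the distribution. Apart from a shattering dimension $d$, the answer involves a new parameter $\kappa$, the largest number of contexts in which the disagreements between two classifiers form a cycle of labels. Learning is possible if and only if both are finite. For two labels, any two classifiers of a learnable class must therefore be thresholds of a common score outside boundedly many contexts. The worst-case sample size for error $\varepsilon$ is of order $(d+\sqrt{d\kappa})/\varepsilon^{2}+d^{1/3}\kappa^{2/3}/\varepsilon^{4/3}$, exactly for classes of size $2^d$ and up to logarithms in general. If no member of the class is representative, the error of the best member can be matched up to the factor $K$ for threshold rules, and this is optimal. Every learnable class admits the factor $2K-1$, and some require $(2-o(1))K$.

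## 1 Introduction

Many decision procedures compare a score with a threshold that has been tuned to minimize the misclassification rate. The resulting labels can be distributed quite differently from the true ones within the strata of a covariate $Z$, the context. A credit rule may, for instance, predict too many defaults among small loans and too few among large ones.

Steland (2026) calls a classifier *representatively fair* if its prediction $\hat Y$ satisfies $P_{\hat Y|Z}=P_{Y|Z}$. He shows that a threshold depending on $Z$ achieves this in the population, and he estimates that threshold by a sliding window. His theory takes the conditional law of the score as known. It reaches the true threshold under continuity or Lipschitz conditions on $P(Y=1\mid Z=z)$.

This leaves the basic learning question open. Suppose that a class $H$ of classifiers contains a representative member, or a nearly representative one, and that nothing else is known. Can a representative rule be found from data, and how many observations are needed? Is the threshold form merely convenient, or does it matter?

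Uniform convergence does not answer these questions. For a continuous context, no value of $Z$ is observed twice, and the representation error of even a single classifier cannot be estimated uniformly over all distributions. Our contributions are as follows.

1. We characterize the learnable classes (Theorem 3.1). The new condition is a bound on the number of contexts in which two classifiers disagree cyclically. Threshold rules never do so, whereas a class of just two classifiers based on different scores can be unlearnable. We also characterize when the learned rule can be as accurate as the best representative member of $H$.
2. We determine the minimax rate, which has three regimes (Theorem 3.2).
3. We determine the cost of misspecification (Theorem 3.3). For threshold rules, the optimal approximation factor equals the number of labels.

Representativeness is a form of outcome indistinguishability (Dwork et al., 2021) against all tests that see the context and the label. The closest sample complexity characterizations known to us are those of Hu, Peale and Reingold (2022) and Hu and Peale (2023). They restrict the tests, or they assume that the true label probabilities belong to a given class. Bressan et al. (2026) learn neighborhood averages of labels that are generated by a concept from a given class. Here the tests are unrestricted, and the class is not assumed to describe how the labels are generated.

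Section 2 introduces the parameters and the procedure, and discusses the origins of our tools. Section 3 states the results, Section 4 gives applications, and Section 5 and the appendix contain the proofs.

## 2 Preliminaries and method

### 2.1 Representation error and learnability

Let $(Y,X,Z)\sim P$, with a label $Y\in[K]=\{1,\dots,K\}$, $K\ge2$, features $X\in\mathcal X$ and a context $Z\in\mathcal Z$. Labels are identified with the unit vectors of $\mathbb R^K$. A *rule* $g$ maps $(x,z)$ to a probability vector, from which $\hat Y$ is drawn. A *classifier* is a rule whose values are labels.

The spaces are standard Borel, and $H$ is a nonempty countable class of Borel classifiers. Countability only serves to avoid measurability problems. Since projections of Borel sets occur, "measurable" means universally measurable. We write $E$ for expectation over $(Y,X,Z)$, and $\mathbb E,\mathbb P$ for the learning sample and any further randomization. Constants $C$ depend only on $K$ and may change from line to line.

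Define
$$
\Delta(g)=\tfrac12E\big\|E[g(X,Z)-Y\mid Z]\big\|_1,\qquad R(g)=P(\hat Y\ne Y),\qquad \rho(g,g')=\tfrac12E\|g-g'\|_1 .
$$
The *representation error* $\Delta(g)$ is the total variation distance between the laws of $(Z,\hat Y)$ and $(Z,Y)$. It vanishes exactly when $g$ is representative. For $A\subset\mathcal Z$, the quantities $\Delta_A$ and $\rho_A$ are obtained by inserting $\mathbf 1\{Z\in A\}$ in the outer expectation. Then
$$
|\Delta_A(g)-\Delta_A(g')|\le\rho_A(g,g'),\qquad \Delta_A(g)=\max_s E\langle s(Z),g-Y\rangle=\max_s E\langle s(Z),Y-g\rangle, \tag{2.1}
$$
where $s:\mathcal Z\to[0,1]^K$ vanishes outside $A$. The maxima are attained by maps with values in $\{0,1\}^K$.

A learner computes a rule $\hat g$, not necessarily in $H$, from $n$ i.i.d. observations. Put
$$
\mathcal M_n(H)=\inf_{\hat g}\sup_{(P,h)}\mathbb E\,\Delta(\hat g),\qquad
\mathcal M_n^+(H)=\inf_{\hat g}\sup_{(P,h)}\mathbb E\big[\Delta(\hat g)+(R(\hat g)-R(h))_+\big],
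$$
where the suprema extend over all pairs such that $h\in H$ is representative under $P$. Thus $\mathcal M_n^+$ also demands the accuracy of the best representative classifier.

The *approximation factor* $\alpha(H)\in[1,\infty]$ is the infimum of all $\alpha\ge1$ for which some sequence of learners satisfies
$$
\limsup_{n\to\infty}\ \sup_P\Big[\mathbb E\,\Delta(\hat g_n)-\alpha\inf_{h\in H}\Delta(h)\Big]\le0 .
$$
Here $P$ is unrestricted.

### 2.2 Comparison graphs and threshold rules

**Definition 2.1.** The *comparison graph* $\Gamma_z(h,h')$ of two classifiers has vertex set $[K]$ and an edge $h(x,z)\to h'(x,z)$ for each $x$ at which these labels differ. The *cycle number* of $H$ is
$$
\kappa(H)=\sup_{h,h'\in H}\#\{z:\Gamma_z(h,h')\text{ contains a directed cycle}\}.
$$

**Definition 2.2.** Points $u_1,\dots,u_d\in\mathcal X\times\mathcal Z$ with label pairs $\{a_i,b_i\}$, $a_i\ne b_i$, are *shattered* by $H$ if each of the $2^d$ choices of one label per pair is realized by a member of $H$. The supremum of such $d$ is the Natarajan dimension $d(H)$, which is the VC dimension if $K=2$. The *transversal dimension* $d^\circ(H)\le d(H)$ is the same supremum over points with distinct contexts.

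Without cycles, disagreements between two classifiers cannot cancel in the label frequencies. They are exposed by a test function that does not depend on $P$.

**Lemma 2.1.** Suppose that $\Gamma_z(h,h')$ is acyclic for all $z\notin A$. Then there is a map $s_{h,h'}:\mathcal Z\to[0,1]^K$, vanishing on $A$, such that for every $P$
$$
E\langle s_{h,h'}(Z),h-Y\rangle\ \ge\ \frac{\rho_{A^c}(h,h')}{K-1}-\Delta(h'). \tag{2.2}
$$

*Proof.* For $z\notin A$, let the $a$-th coordinate be the length of the longest directed path starting at $a$, divided by $K-1$. It drops by at least $1/(K-1)$ along every edge. Hence $\langle s_{h,h'},h-h'\rangle\ge\mathbf 1\{h\ne h'\}/(K-1)$ outside $A$. Now apply (2.1) to $h'$. ∎

Given a score $F:\mathcal X\times\mathcal Z\to\mathbb R^K$ and thresholds $c:\mathcal Z\to\mathbb R^K$, the *threshold rule* $h_c$ outputs the smallest label $a$ that maximizes $F_a(x,z)-c_a(z)$. For $K=2$, it compares a real score with a function of the context. A *threshold class* consists of such rules with a common score.

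**Lemma 2.2.**

(i) If $h_c(x,z)=a\ne b=h_{c'}(x,z)$, then $u=c'(z)-c(z)$ satisfies $u_a>u_b$. Every threshold class has $\kappa(H)=0$.

(ii) If $\kappa(H)=0$, then $d(H)\le(K-1)d^\circ(H)$.

(iii) If $K=2$ and $\kappa(H)=0$, then $H$ is a threshold class.

*Proof.* (i) Add the inequalities $F_a-c_a\ge F_b-c_b$ and $F_b-c_b'\ge F_a-c_a'$. One of them is strict by the tie-breaking convention. So $u$ decreases strictly along edges, which excludes cycles.

(ii) If a shattered set had $K$ points in one context, their label pairs would be $K$ edges on $K$ vertices. They would contain a cycle, possibly of length two. Orient it, and choose $h$ realizing the tails and $h'$ realizing the heads. This contradicts $\kappa(H)=0$. Hence a shattered set meets at most $d^\circ(H)$ contexts, each in at most $K-1$ points.

(iii) Write $H=\{h_1,h_2,\dots\}$ and $B_j(z)=\{x:h_j(x,z)=1\}$. For each $z$ these sets are nested. Consequently $x\in B_j(z)$ if and only if
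$$
\sum_i2^{-i}\mathbf 1\{x\in B_i(z)\}\ \ge\ \sum_i2^{-i}\mathbf 1\{B_i(z)\supseteq B_j(z)\}.
$$
The left side is the score and the right side is the threshold. ∎

### 2.3 Estimation and decision rules

Call a finite set $G$ of rules *$k$-ordered* if each pair $g,g'\in G$ comes with a set $A(g,g')$ of at most $k$ contexts, outside which both rules are classifiers with an acyclic comparison graph. Lemma 2.1 then provides $s_{g,g'}$.

Put $m=\lfloor n/5\rfloor$ and form disjoint sample blocks $S_1,S_2,S_3,S_4$ of sizes $m,m,2m,m$.

1. Use $S_1$ and $S_2$ to construct a $k$-ordered set $G$ of candidates (Lemma 5.2). For finite $H$ one may take $G=H$.
2. Draw a Poisson number, with mean $m$, of observations from $S_3$. For $g\in G$, let $V_g(z)\in\mathbb Z^K$ be the sum of $\hat Y_i-Y_i$ over those with context $z$, where $\hat Y_i$ is drawn from $g(X_i,Z_i)$. Set, coordinatewise,
$$v_{g,g'}(z)=\tfrac12\big(1+\operatorname{sign}V_g(z)\big)\mathbf 1\{z\in A(g,g')\}.$$
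3. With $E_m$ denoting the average over $S_4$, compute
$$T(g)=\max_{g'\in G}\ \max_{s\in\{s_{g,g'},\,v_{g,g'}\}}E_m\langle s(Z),g-Y\rangle .$$

Note that $T(g)\ge0$, since $s_{g,g}=0$. We output a minimizer of $T$ or, if accuracy matters, the empirically most accurate candidate with small $T$. The event that $S_3$ is exhausted has probability at most $1/m$. This is negligible in all our bounds, so we treat $S_3$ as infinite.

### 2.4 Relation to hypothesis selection and closeness testing

Step 3 is a minimum distance method in the tradition of Yatracos (1985). In hypothesis selection the candidate laws are known, every finite class is learnable, and the optimal factor is $2$ (Bousquet, Kane and Moran, 2019). In our problem the law of $(Z,h(X,Z))$ is itself unknown, and the last two statements fail.

Zou (2026) uses weighted medians for hypothesis selection. Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) obtain the factor $2$ at the optimal rate by combining multiplicative weights with pointwise weighted quantiles. Our proof of the factor $K$ uses this mechanism, with quantiles replaced by minimizers of the rank dispersion of Jaeckel (1972). An update that preserves the total weight, as ours does, appears in Paes Leme, Podimata and Schneider (2022).

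The exponents in our rate are those of testing the equality of two distributions on $\kappa$ points with error probability $e^{-d}$ (Chan et al., 2014; Diakonikolas et al., 2021). Our lower bound uses their field's device of randomly placed heavy and light points, as in Diakonikolas and Kane (2016). We prove the versions needed here directly.

## 3 Minimax theory

### 3.1 Characterization of learnability

**Theorem 3.1.**

(i) The following statements are equivalent.

- (a) $\mathcal M_n(H)\to0$.
- (b) $\alpha(H)<\infty$.
- (c) $\alpha(H)\le2K-1$.
- (d) $\kappa(H)<\infty$ and $d^\circ(H)<\infty$.

(ii) $\mathcal M_n^+(H)\to0$ if and only if $\kappa(H)<\infty$ and $d(H)<\infty$.

Finiteness of $d(H)$ is the usual condition for learning an accurate classifier. By (ii), finiteness of the cycle number is exactly what representativeness adds. For $K=2$, Lemma 2.2 shows what this means: any two members of $H$ must be thresholds of a common score outside a bounded number of contexts.

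### 3.2 Nonasymptotic error bounds

Define
$$
\psi_n(d,\kappa)=\min\left\{1,\ \sqrt{\frac dn}+\frac{(d\kappa)^{1/4}}{n^{1/2}}+\frac{d^{1/4}\kappa^{1/2}}{n^{3/4}}\right\}.
$$
In the next two theorems, $d\ge1$, $\kappa\ge0$ and $n\ge2$ are integers.

**Theorem 3.2.**

(i) Let $\kappa(H)\le\kappa$. Then
$$
\begin{aligned}
\mathcal M_n(H)&\le C\psi_n(d,\kappa)&&\text{if }|H|\le2^d,\\
\mathcal M_n^+(H)&\le C\psi_n(d\log n,\kappa)&&\text{if }d(H)\le d,\\
\mathcal M_n(H)&\le C\psi_n(d\log^3n,\kappa)&&\text{if }d^\circ(H)\le d.
\end{aligned}
$$
In the first two cases the learner outputs a member of $H$.

(ii) There is a class with $|H|=2^d$, hence $d(H)\le d$, and with $\kappa(H)\le\kappa$, such that $\mathcal M_n(H)\ge C^{-1}\psi_n(d,\kappa)$ for all $n$.

(iii) Every class with $\kappa(H)\ge\kappa\ge1$ satisfies $\mathcal M_n(H)\ge C^{-1}\psi_n(1,\kappa)$.

Solving $\psi_n(d,\kappa)=\varepsilon$ for small $\varepsilon$ gives the worst-case sample size
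$$
n\ \asymp\ \frac d{\varepsilon^2}+\frac{\sqrt{d\kappa}}{\varepsilon^2}+\frac{d^{1/3}\kappa^{2/3}}{\varepsilon^{4/3}} .
$$
The joint dependence on $d$ and $\kappa$ is sharp in the worst case. By (iii), the dependence on $\kappa$ is sharp for each individual class of bounded dimension. For infinite classes, both statements hold up to logarithmic factors, which we do not claim to be optimal.

### 3.3 Optimal approximation factors

**Theorem 3.3.**

(i) If $\kappa(H)\le\kappa$ and $d^\circ(H)\le d$, there is a learner such that for every $P$
$$
\mathbb E\,\Delta(\hat g)\le(2K-1)\inf_{h\in H}\Delta(h)+C\sqrt{(\kappa+d\log^3n)/n}.
$$

(ii) If $H$ is a threshold class with $d^\circ(H)\le d$, there is a learner returning a threshold rule $\hat h$ for the same score such that, for every $P$ and every $h\in H$,
$$
\mathbb E\,\rho(\hat h,h)\le(K-1)\Delta(h)+C\sqrt{d\log(n)/n}. \tag{3.1}
$$
In particular, $\alpha(H)\le K$. Equality holds for a class of two rules with constant thresholds.

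(iii) As $K\to\infty$, there are finite classes with $\kappa(H)=0$ and $\alpha(H)\ge(2-o(1))K$. For $K=5$ there is one with $\alpha(H)\ge17/3$.

(iv) If $K=2$, then every class has $\alpha(H)\le2$ or $\alpha(H)=\infty$.

The right side of (3.1) also bounds the excess misclassification rate $\mathbb E R(\hat h)-R(h)$. For many labels, the threshold form asymptotically halves the worst-case cost of misspecification.

## 4 Applications: Adaptive thresholds, score selection and many groups

**Example 4.1 (Unknown score distribution).** Let $K=2$, and let the thresholds belong to a $p$-dimensional vector space of functions, such as splines. Then $d(H)\le p+1$ (Dudley, 1978). Theorem 3.3(ii) yields a threshold rule with
$$
\mathbb E\,\Delta(\hat h)\le2\inf_{h\in H}\Delta(h)+C\sqrt{p\log(n)/n}.
$$
The score may depend on the context in an arbitrary, unknown way, and $P(Y=1\mid Z=z)$ need only be measurable.

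**Example 4.2 (Choosing between two scores).** Let $\mathcal X=\mathbb R^2$, and let $H$ consist of the two classifiers that signal when $x_1>0$ and when $x_2>0$. The points $(1,-1)$ and $(-1,1)$ create a cycle in every context. If $\mathcal Z$ is infinite, the minimax error is bounded away from zero at all sample sizes, even though one of the two classifiers is known to be exactly representative. The same holds for every larger class, including the usual classes of linear classifiers, trees and neural networks.

**Example 4.3 (Many groups).** If $Z$ takes $k$ values, then $\kappa(H)\le k$ for every $H$. For fixed $\varepsilon$ and $k\ge d=d(H)\ge1$, about $d^{1/3}k^{2/3}$ observations suffice, up to logarithms, to compete with the most accurate representative classifier. For large $k$, most groups need not occur in the sample at all. For the class of Example 4.2 and small $\varepsilon$, the order $k^{2/3}$ is necessary.

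## 5 Proofs

For the upper bounds we may assume $m\ge2$, since they are trivial for bounded $n$.

### 5.1 Upper bounds

**Lemma 5.1.** Let $G$ be a fixed $k$-ordered set. Put $B=\sqrt{k/m}+k/m$ and $\phi(u)=u+\sqrt{Bu}$. There is a random variable $\xi\ge0$ with
$$
\mathbb P\Big(\xi>C\sqrt{\log(2|G|/\delta)/m}\Big)\le\delta,\qquad0<\delta<1,
$$
such that for all $g,g'\in G$
$$
T(g)\le\Delta(g)+\xi,\qquad \Delta(g)\le C\phi\big(T(g)+\Delta(g')+\xi\big).
$$

*Proof.* Let $\xi_1$ be the largest deviation of the at most $2|G|^2$ averages in Step 3 from their expectations given Step 2. It has the stated tail by Hoeffding's inequality, and (2.1) gives $T(g)\le\Delta(g)+\xi_1$.

Fix $g,g'$ and write $A=A(g,g')$. By (2.1) and (2.2),
$$
\Delta_{A^c}(g)\le\rho_{A^c}(g,g')+\Delta(g')\le K\big(T(g)+\Delta(g')+\xi_1\big). \tag{5.1}
$$
It remains to bound $\Delta_A(g)$. For $z\in A$, put $p_z=P(Z=z)$, $\mu_{za}=E[(g_a-Y_a)\mathbf 1\{Z=z\}]$ and $V_{za}=V_g(z)_a$. Contexts with $p_z=0$ can be dropped. Since $\sum_a\mu_{za}=0$,
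$$
W:=\sum_{z\in A}\sum_a\mu_{za}\operatorname{sign}V_{za}=2E\langle v_{g,g'},g-Y\rangle\le2\big(T(g)+\xi_1\big). \tag{5.2}
$$
The vectors $V_g(z)$ are independent. Each $V=V_{za}$ is a difference of independent Poisson variables with means $m\beta_+$ and $m\beta_-$, where $\beta_+-\beta_-=\mu:=\mu_{za}$ and $\beta_++\beta_-\le p:=p_z$. When treating a single term we may assume $\mu>0$, by symmetry.

*The mean of $W$.* In law, $V=V_0+V_1$ with independent summands, where $V_1$ is Poisson with mean $m\mu$ and $V_0$ is a difference of two independent Poisson variables with mean $m\beta_-$. The mass function of $V_0$ is symmetric. It is also log-concave, being a convolution of log-concave sequences, and so it is nonincreasing in $|j|$. Therefore
$$
f(j)=\mathbb E\operatorname{sign}(V_0+j)=\mathbb P(-j<V_0\le j),\qquad j=0,1,\dots,
$$
is nondecreasing and concave, with $f(0)=0$.

Let $j_0=\lfloor2\sqrt{mp}\rfloor+1$. As $\operatorname{Var}V_0\le mp$, Chebyshev's inequality gives $f(j_0)\ge3/4$. Thus $f(j)\ge\frac34\min(1,j/j_0)\ge\frac34(1-e^{-j/j_0})$, and
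$$
\mathbb E\operatorname{sign}V\ge\tfrac34\big(1-e^{-m\mu/(2j_0)}\big)\ge\frac34\cdot\frac{m\mu}{m\mu+2j_0}\ge\frac3{16}\cdot\frac{\mu}{\mu+b_z},
\qquad b_z=\sqrt{\frac{p_z}m}+\frac1m .
$$
Put $\Sigma=\sum_{z\in A,a}|\mu_{za}|=2\Delta_A(g)$. Since $\sum_{z\in A}b_z\le B$, the Cauchy–Schwarz inequality yields
$$
\Sigma^2\le\Big(\sum_{z,a}\frac{\mu_{za}^2}{|\mu_{za}|+b_z}\Big)(\Sigma+KB)\le\frac{16}3\,\mathbb EW\,(\Sigma+KB).
$$
Consequently,
$$
\Delta_A(g)\le C\phi(\mathbb EW). \tag{5.3}
$$

*Concentration of $W$.* For $0\le\theta\le1$ we have $\mathbb Ee^{-\theta V}\le\exp(-m\mu\theta+mp\theta^2)$. The choice $\theta=\mu/(2p)$ gives $\mathbb P(V\le0)\le e^{-m\mu^2/(4p)}$. The variable $U=\mu-\mu\operatorname{sign}V$ lies in $[0,2\mu]$ and vanishes if $V>0$. Hence $\mathbb E\exp\{mU^2/(16p)\}\le2$, so its sub-Gaussian norm is at most $4\sqrt{p/m}$.

Sum over $a$ using the triangle inequality. Centering changes a sub-Gaussian norm by at most a universal factor, and squared norms of independent centered variables add up to a universal factor (Vershynin, 2018, Lemma 2.6.8 and Proposition 2.6.1). As $\sum_zp_z\le1$, the norm of $W-\mathbb EW$ is at most $C/\sqrt m$. So $\xi_2=\max_{g,g'}|W-\mathbb EW|$ has the stated tail.

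Combining (5.1)–(5.3) proves the lemma with $\xi=\xi_1+\xi_2$. ∎

The next lemma is proved in the appendix.

**Lemma 5.2.** Let $\kappa(H)\le\kappa$. The following sets $G$ can be constructed from $S_1$ and $S_2$, with guarantees that hold for each $P$ and each fixed $h\in H$.

(i) If $d(H)\le d$, there is $G\subset H$ with $\log|G|\le Cd\log m$ such that $\min_{g\in G}\rho(g,h)\le Cd\log(m)/m$ with probability at least $1-1/m$.

(ii) If $d^\circ(H)\le d$, there is a $(\kappa+Cd\log^2m)$-ordered $G$ with $\log|G|\le Cd\log^3m$ and
$$\mathbb E\min_{g\in G}\Delta(g)\le\Delta(h)+C\sqrt{d\log^2(m)/m}.$$

*Proof of Theorem 3.2(i).* By Lemma 5.1, a minimizer $\hat g$ of $T$ satisfies $\Delta(\hat g)\le C\phi(\min_G\Delta+\xi)$. The function $\phi$ is concave, and $\min\{1,\phi(\sqrt{L/m})\}\le C\psi_n(L,k)$ for all $L>0$. Jensen's inequality now gives the first bound, with $G=H$. It gives the third bound with $G$ from Lemma 5.2(ii), because $\psi_n(L,\kappa+CL)$ is at most a constant times $\psi_n(L,\kappa)$.

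For the second bound, assume $d\log m\le m$, since otherwise it is trivial. Take $G$ from Lemma 5.2(i), and let $\tau=C\sqrt{d\log(m)/m}$ with $C$ large. With probability at least $1-3/m$, the following hold simultaneously:

- $\xi\le\tau$;
- some $g'\in G$ has $\rho(g',h)\le\tau$;
- all misclassification rates of members of $G$ on $S_4$ are within $\tau$ of their true values.

Then $T(g')\le2\tau$. Let $\hat g$ minimize the empirical misclassification rate over $\{g\in G:T(g)\le2\tau\}$, and let it be any member of $G$ if this set is empty. On the above event, $R(\hat g)\le R(h)+3\tau$ and $\Delta(\hat g)\le C\phi(4\tau)$. ∎

*Proof of Theorem 3.3(i).* Take $G$ from Lemma 5.2(ii), with $k=\kappa+Cd\log^2m$. Let $\hat g$ minimize
$$
T'(g)=\max_{g'\in G}\max_vE_m\langle s_{g,g'}+v,g-Y\rangle,
$$
where $v:\mathcal Z\to\{0,1\}^K$ ranges over the maps vanishing outside $A(g,g')$. At most $|G|^22^{Kk}$ averages occur. Their largest deviation $\xi'$ therefore satisfies $\mathbb E\xi'\le C\sqrt{(\kappa+d\log^3m)/m}$.

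Fix $g'\in G$ and put $A=A(\hat g,g')$. By (2.1) and (2.2),
$$
\frac{\rho_{A^c}(\hat g,g')}{K-1}-\Delta(g')+\Delta_A(\hat g)\le T'(\hat g)+\xi'\le T'(g')+\xi'\le\Delta(g')+2\xi'.
$$
Hence
$$
\Delta(\hat g)\le\Delta_A(\hat g)+\rho_{A^c}(\hat g,g')+\Delta(g')\le(2K-1)\Delta(g')+2(K-1)\xi'.
$$
Minimize over $g'$, take expectations and apply Lemma 5.2(ii). ∎

### 5.2 Lower bounds and the characterization

**Lemma 5.3.** Let $A_1,\dots,A_d$ be disjoint sets of $k\ge1$ contexts each. For each of these contexts $z$, let points $x_i$ and distinct labels $y_i$, $i\in\mathbb Z_\ell$, be given. The points, the labels and $\ell\in\{2,\dots,K\}$ may depend on $z$. Suppose that $H$ contains classifiers $h_\theta$, $\theta\in\{0,1\}^d$, with
$$h_\theta(x_i,z)=y_{i+\theta_b},\qquad z\in A_b .$$
Then $\mathcal M_n(H)\ge C^{-1}\psi_n(d,dk)$.

*Proof.* Put $r=32n/d$, and let $\epsilon>0$ be sufficiently small in terms of $K$. Choose
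$$
\begin{aligned}
&\text{Case A, }k\le2r:&&\omega=0,&&\lambda=r/k,&&\gamma=\epsilon k^{1/4}r^{-1/2};\\
&\text{Case B, }k>2r:&&\omega=r/k,&&\lambda=\epsilon\omega\min(1,k^{1/2}r^{-3/4}),&&\gamma=1/2 .
\end{aligned}
$$
In both cases $\omega,\gamma\le1/2$ and $\lambda\gamma^2\le\epsilon$. The three terms of $\psi_n(d,dk)$ are of order $r^{-1/2}$, $k^{1/4}r^{-1/2}$ and $k^{1/2}r^{-3/4}$. The second dominates in Case A and the third in Case B. It thus suffices to prove $\mathcal M_n(H)\ge k\lambda\gamma/(16r)$.

*The prior.* Draw $\theta$ uniformly. We describe $(X,Y)=(x_i,y_j)$ by the mark $(i,j)\in\mathbb Z_\ell^2$, and write $U$ for the uniform law on $\mathbb Z_\ell$. The contexts are generated independently. With probability $\omega$, a context $z\in A_b$ is *heavy*: it has weight $1$ and mark law $U\otimes U$. Otherwise it is *light*: it has weight $\lambda$, a uniformly drawn type $\sigma\in\mathbb Z_\ell$, and mark law
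$$
(1-2\gamma)\,U\otimes U+\gamma\,\delta_\sigma\otimes U+\gamma\,U\otimes\delta_{\sigma+\theta_b}.
$$
This defines a finite measure $\nu$ with expected total mass $\mathbb E|\nu|\le64n$. The classifier $h_\theta$ is representative under $P=\nu/|\nu|$.

Observe a Poisson process with intensity $\nu$, and let $\mathcal E$ be the event that it has at least $n$ points. On $\mathcal E$, give $n$ randomly chosen points, in random order, to the learner. Given $\nu$ and $\mathcal E$, they are i.i.d. with law $P$. If the learner has maximal risk $M$, then
$$
\mathbb E\big[\,|\nu|\,\Delta(\hat g)\,\mathbf 1_{\mathcal E}\big]\le64nM. \tag{5.4}
$$

*Information in one context.* Let $\Pi_u$ be the law of a Poisson number, with mean $u$, of uniform marks. The light mark law has density $1+\gamma f_\sigma(i)+\gamma f_{\sigma+\theta_b}(j)$ with respect to $U\otimes U$, where $f_\sigma=\ell\,\mathbf 1_{\{\sigma\}}-1$. Let $\Lambda$ be the product of this density over the observed marks, averaged over $\sigma$. For $t$ uniform marks,
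$$
\beta_t:=\mathbb E(\Lambda-1)^2=\mathbb E(1+2\gamma^2\zeta)^t-1,\qquad\zeta=\ell\,\mathbf 1\{\sigma=\sigma'\}-1,
$$
where $\sigma'$ is an independent copy of $\sigma$. Since $\mathbb E\zeta=0$ and $|\zeta|\le K$,
$$
\sum_{t\ge0}\frac{u^t}{t!}\beta_t=e^u\big(\mathbb Ee^{2u\gamma^2\zeta}-1\big)\le4K^2e^uu^2\gamma^4\qquad\text{if }2Ku\gamma^2\le1 .
$$
Given $\theta$, the data in one context have law $\omega\Pi_1+(1-\omega)\Lambda\Pi_\lambda$. Its $\chi^2$-divergence from $\omega\Pi_1+(1-\omega)\Pi_\lambda$ is at most
$$
e^{-\lambda}\sum_t\frac{\lambda^t}{t!}\beta_t\le C\lambda^2\gamma^4\quad\text{in Case A},\qquad
\frac e\omega\sum_t\frac{\lambda^{2t}}{t!}\beta_t\le\frac{C\lambda^4}\omega\quad\text{in Case B}.
$$
Both bounds are at most $C\epsilon^4/k$.

*Error in one context.* Fix $z\in A_b$, and condition on $z$ being light with type $\sigma$. The data at $z$ then have divergence $e^{2\lambda\gamma^2(\ell-1)}-1$ from $\Pi_\lambda$. Since $1+\chi^2$ is multiplicative over products, the data from $A_b$ have divergence at most $e^{2K\epsilon+C\epsilon^4}-1$ from a law that does not depend on $\theta_b$. The other blocks are independent of $\theta_b$ and of these data. For small $\epsilon$, the laws $Q_0,Q_1$ of all the data under $\theta_b=0,1$ are therefore within total variation distance $1/10$.

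Moreover, $Q_0(\mathcal E^c)\le1/10$ by Chebyshev's inequality. Indeed, in Case A the number of points is Poisson with mean $32n$. In Case B, the number of points in heavy contexts has mean at least $31n$ and variance at most $64n$.

The law of $X$ given $Z=z$ does not depend on $\theta_b$, while the two laws of $Y$ given $Z=z$ are at distance $\gamma$. So the errors of any fixed rule at $z$ under the two values of $\theta_b$ sum to at least $\gamma$. The expected error at $z$ on $\mathcal E$ is thus at least
$$\frac\gamma2\int_{\mathcal E}\min(dQ_0,dQ_1)\ge\frac\gamma4 .$$
Summing over contexts, the left side of (5.4) is at least $dk(1-\omega)\lambda\gamma/4\ge dk\lambda\gamma/8$. Hence $M\ge k\lambda\gamma/(16r)$. ∎

*Proof of Theorem 3.2(ii) and (iii).* For (iii), choose two classifiers whose comparison graph has a cycle in $\kappa$ contexts. Apply Lemma 5.3 to simple cycles in these contexts, with $d=1$ and $k=\kappa$.

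For (ii) with $\kappa\ge d$, take the class $\{h_\theta\}$ of Lemma 5.3 with $k=\lfloor\kappa/d\rfloor$, $\ell=2$, $\mathcal X=\{x_0,x_1\}$ and $\mathcal Z=\bigcup_bA_b$. Its cycle number is $dk\in[\kappa/2,\kappa]$.

If $\kappa<d$, then $\psi_n(d,\kappa)\le12\gamma$ with $\gamma=\frac14\min(1,\sqrt{d/n})$. Take $\mathcal Z=[d]$ and $\mathcal X=\{0,1,2\}$. For $\theta\in\{1,2\}^d$, put $h_\theta(0,z)=\theta_z$ and $h_\theta(x,z)=x$ for $x\ne0$. This class has no cycles. Let $Z$ be uniform. Given $Z=z$, let $X$ and $Y$ be independent with laws $\gamma\delta_0+(1-\gamma)U$ and $\gamma\delta_{\theta_z}+(1-\gamma)U$, where $U$ is uniform on $\{1,2\}$. Then $h_\theta$ is representative.

Changing one coordinate of $\theta$ gives a Kullback–Leibler divergence of $\frac nd\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac16$ between the sample laws. By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior on $\theta$, the two-point argument above shows that the expected error in each context is at least $\gamma/4$. ∎

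*Proof of Theorem 3.1.* Theorem 3.3(i) gives (d)⇒(c), and (c)⇒(b)⇒(a) follow from the definitions. Sufficiency in (ii) follows from Theorem 3.2(i).

If $\kappa(H)=\infty$, let $\kappa\to\infty$ in Theorem 3.2(iii). This gives $\mathcal M_n^+(H)\ge\mathcal M_n(H)\ge C^{-1}$ for all $n$.

If $d(H)=\infty$, let $(X,Z)$ be uniform on $2n$ shattered points. Let $Y=h(X,Z)$, where $h\in H$ realizes a uniformly drawn label pattern. At least half of the points are unobserved, so $\mathbb ER(\hat g)\ge1/4$, while $R(h)=\Delta(h)=0$. Thus $\mathcal M_n^+(H)\ge1/4$.

If $d^\circ(H)=\infty$, the points can be given distinct contexts. Then $\Delta=R$, and so $\mathcal M_n(H)\ge1/4$. ∎

### 5.3 Approximation factors

*Proof of the upper bound in Theorem 3.3(ii).* Consider the convex function
$$J(u)=\frac1{2(K-1)}\sum_{a<b}|u_a-u_b|,\qquad u\in\mathbb R^K .$$
Its subgradients at $u$ have coordinates $s_a=\frac1{2(K-1)}\sum_{b\ne a}\sigma_{ab}$, where $\sigma_{ab}=-\sigma_{ba}\in[-1,1]$ and $\sigma_{ab}=1$ whenever $u_a>u_b$.

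Suppose $u_a>u_b$. For any third label $e$, we have $u_a>u_e$ or $u_b<u_e$, and in either case $\sigma_{ae}\ge\sigma_{be}$. Also $\sigma_{ab}-\sigma_{ba}=2$. Therefore
$$
s\in[-\tfrac12,\tfrac12]^K,\qquad u_a>u_b\ \Longrightarrow\ s_a-s_b\ge\frac1{K-1}. \tag{5.5}
$$

By Lemma 2.2, $d(H)\le(K-1)d$. Let $G=\{h_{c_1},\dots,h_{c_N}\}$ be given by Lemma 5.2(i). We pass once through the observations $(Y_t,X_t,Z_t)$, $t=1,\dots,m$, of $S_4$, starting with the weights $w_{1j}=1/N$.

In round $t$, let $\hat c_t(z)$ minimize $c\mapsto\sum_jw_{tj}J(c-c_j(z))$. The minimum is attained, since this function is polyhedral and nonnegative. By first-order optimality, there are subgradients
$$
s_{tj}(z)\in\partial J\big(\hat c_t(z)-c_j(z)\big)\qquad\text{with}\qquad\sum_jw_{tj}s_{tj}(z)=0 .
$$
These conditions are semialgebraic in the weights and the vectors $c_j(z)$, so a measurable choice exists. Put $\hat h_t=h_{\hat c_t}$ and
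$$
\gamma_{tj}=\big\langle s_{tj}(Z_t),\,Y_t-\hat h_t(X_t,Z_t)\big\rangle\in[-1,1],\qquad w_{t+1,j}=w_{tj}(1+\eta\gamma_{tj}),
$$
where $\eta=\sqrt{\log(2N)/m}$. We may assume $\eta\le1/2$, since otherwise the bound below is trivial.

The total weight remains $1$, so $\prod_t(1+\eta\gamma_{tj})\le N$ for each $j$. The inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives $\frac1m\sum_t\gamma_{tj}\le2\eta$.

On the other hand, Lemma 2.2(i) and (5.5) show that $\langle s_{tj},h_{c_j}-\hat h_t\rangle\ge\mathbf 1\{h_{c_j}\ne\hat h_t\}/(K-1)$. Applying (2.1) to $s_{tj}+\frac12$, we obtain
$$
\mathbb E[\gamma_{tj}\mid\text{past}]\ge\frac{\rho(\hat h_t,h_{c_j})}{K-1}-\Delta(h_{c_j}).
$$
Output $\hat h=\hat h_t$ for a uniformly drawn $t$. Conditionally on $G$, every $j$ satisfies
$$\mathbb E\rho(\hat h,h_{c_j})\le(K-1)\big(\Delta(h_{c_j})+2\eta\big).$$
Choosing the candidate closest to $h$ and using Lemma 5.2(i) proves (3.1). By (2.1), $\alpha(H)\le K$. ∎

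*Proof of Theorem 3.3(iv).* Suppose $\alpha(H)<\infty$. By Theorem 3.1 we may construct $G$ as in Lemma 5.2(ii), using blocks of a fixed size $m$. The union $A$ of the sets $A(g,g')$ has a size bounded in terms of $m$ and $H$. Outside $A$, the set $G$ is a threshold class by Lemma 2.2(iii).

Run the preceding scheme on the remaining observations, with $s_{tj}=0$ on $A$. It gives $\mathbb E\Delta_{A^c}(\hat h)\le2\,\mathbb E\min_G\Delta+o(1)$ as $n\to\infty$, uniformly in $P$. On $A$, predict by the observed label frequencies. Their error tends to zero uniformly by (A.3) below. Letting $m$ grow sufficiently slowly with $n$ proves $\alpha(H)\le2$. ∎

Both remaining lower bounds follow from one construction. We write $\mathrm{TV}$ for the total variation distance.

**Lemma 5.4.** Let $\mathcal Z$ be infinite, and let $H$ consist of $N\ge2$ classifiers $h_j$ that do not depend on $z$. Suppose that for each label $a$ there is a point $\bar x_a$ at which all $h_j$ equal $a$. Let $\mu$ be a finitely supported law such that the $N$ labels $h_j(x)$ are distinct at each point of its support. Let $p_j$ be the law of $h_j$ under $\mu$. If there are a law $\pi$ and a number $t>0$ with $\mathrm{TV}(p_j,\pi)=t$ and $\mathrm{TV}(p_i,p_j)=2t$ for all $i\ne j$, then
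$$\alpha(H)\ge1+\frac{1-1/N}{t}.$$

*Proof.* Let $U$ and $\bar U$ be uniform on the labels and on the points $\bar x_a$. Let $Z$ be uniform on $k$ contexts, and draw $j$ uniformly. Independently for each context, choose the conditional law of $(X,Y)$ as follows.

- With probability $2/(K+2)$, draw $x\sim\mu$ and use $\frac12\delta_x\otimes U+\frac12\bar U\otimes\delta_{h_j(x)}$.
- With probability $K/(K+2)$, use $\bar U\otimes\big(U+(\pi-p_j)/K\big)$.

The error of $h_j$ is $0$ in the first case and $t/K$ in the second. Hence $\mathbb E\Delta(h_j)=t/(K+2)$.

The mean conditional law is $\big(\mu\otimes U+\bar U\otimes(KU+\pi)\big)/(K+2)$, which does not depend on $j$. Consider the event that the $n$ sample contexts and a fresh test context are all distinct. On this event, the sample is independent of $j$ and of the law at the test context. Its probability tends to one as $k\to\infty$. It therefore suffices to bound the average error of a fixed rule $g$ in a single context.

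Let $\bar g$ be the mean of $g$ under $\bar U$. In the first case, the error is $\frac14\|w-h_j(x)\|_1$, where $w=g(x)+\bar g-U$ has coordinate sum one. We have $\frac12\|w-h_j(x)\|_1\ge\sum_{b\ne h_j(x)}(w_b)_+$. Since the labels $h_j(x)$ are distinct, the error averaged over $j$ is at least $\frac12(1-1/N)$.

In the second case, the $N$ possible laws of $Y$ are at mutual distance $2t/K$. By the triangle inequality, the average error is at least $t/K$.

The expected error is thus at least $(1-1/N+t)/(K+2)-o(1)$ as $k\to\infty$, for every $n$ and every learner. Comparing this with $\mathbb E\Delta(h_j)$ proves the lemma. ∎

*Proof of equality in Theorem 3.3(ii).* Take $\mathcal X=\mathbb R^K$, $\mathcal Z=\mathbb N$, the score $F(x,z)=x$, and the thresholds $c_1=0$ and $c_2=(-1,\dots,-K)$. Let $\bar x_a$ be $2K$ times the $a$-th unit vector. For $1\le i<K$, let $x^{(i)}$ have coordinate $i$ equal to $1/2$, coordinate $i+1$ equal to $0$, and all others equal to $-2K$. The two rules assign the labels $i$ and $i+1$ to $x^{(i)}$.

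Let $\mu$ be uniform on these points and $\pi=(p_1+p_2)/2$. Then $t=1/(2(K-1))$, and Lemma 5.4 gives $\alpha(H)\ge K$. ∎

*Proof of Theorem 3.3(iii).* Let $N\le q$ be primes with $q-1+N\le K$. Choose distinct labels $b_i$, $i\in\mathbb Z_q\setminus\{0\}$, and $a_i$, $i\in\mathbb Z_N$. Take $\mathcal Z=\mathbb N$. The feature space consists of the $K$ points on which all classifiers agree, as required in Lemma 5.4, of points $u_x$, $x\in\mathbb Z_q$, and of points $v_x$, $x\in\mathbb Z_N\setminus\{0,1\}$. For $j=0,\dots,N-1$ put
$$
h_j(u_x)=\begin{cases}b_{x+j},&x+j\ne0\text{ in }\mathbb Z_q,\\ a_j,&x+j=0\text{ in }\mathbb Z_q,\end{cases}
\qquad h_j(v_x)=a_{x+j}.
$$
The $N$ labels are distinct at each $u_x$ and each $v_x$.

Fix $i\ne j$. As $q$ is prime, the edges of $\Gamma_z(h_i,h_j)$ coming from the $u_x$ form a path from $a_i$ through all the $b$-labels to $a_j$. As $N$ is prime, the edges $a_{x+i}\to a_{x+j}$, $x\in\mathbb Z_N$, would form a single cycle. In the comparison graph, the edge for $x=0$ is replaced by the above path and the edge for $x=1$ is missing. The graph is therefore a path, apart from isolated vertices, and $\kappa(H)=0$.

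Put $D=2q+N-2$. Let $\mu$ give mass $2/D$ to each $u_x$ and $1/D$ to each $v_x$. Let $\pi$ give mass $2/D$ to each $b_i$ and $1/D$ to each $a_i$. Then $p_j-\pi=(\delta_{a_j}-\delta_{a_{j+1}})/D$. For $i\ne j$, the sets $\{i,j+1\}$ and $\{i+1,j\}$ are disjoint in $\mathbb Z_N$, so $\mathrm{TV}(p_i,p_j)=2/D$. Lemma 5.4, with $t=1/D$, gives
$$
\alpha(H)\ge1+(1-1/N)(2q+N-2).
$$
For $q=N=3$ and $K=5$, this equals $17/3$. For large $K$, take a prime $N\in[\sqrt K,2\sqrt K]$ and the largest prime $q\le K+1-N$. The prime number theorem gives $q=(1-o(1))K$. ∎

## References

- Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R. and Zou, L.-Y. (2026). A good way to find good hypotheses. arXiv:2612.03066.
- Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S. and Thiessen, M. (2026). Learning conditional averages. arXiv:2602.11920.
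- Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. *STOC*.
- Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability* 6.
- Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. *STOC*.
- Hu, L. and Peale, C. (2023). Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*. arXiv:2211.09101.
- Hu, L., Peale, C. and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*. arXiv:2203.04536.
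- Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics* 43.
- Kale, S., Shaeiri, A. and Talwar, K. (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.
- Paes Leme, R., Podimata, C. and Schneider, J. (2022). Corruption-robust contextual search through density updates. *COLT*. Extended version: arXiv:2206.07528.
- Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Steland, A. (2026). Context-adaptive thresholding for conditionally representative monitoring and classification. arXiv:2609.26652.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
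- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
- Zou, L.-Y. (2026). Hypothesis selection via weighted medians. arXiv:2610.20375.

## Appendix A. Additional proofs

A class of finite transversal dimension may be arbitrarily rich within one context, so the usual growth function bounds fail. The following lemma replaces them. It combines Pajor's (1985) count of shattered sets with a halving scheme in the style of Littlestone (1988).

**Lemma A.1.** Let $d^\circ(H)\le d$, let $\mathcal U\subset\mathcal X\times\mathcal Z$ have at most $m$ points, and put $D=\lfloor d\log_2(mK^2)\rfloor$. There is a family of at most $(1+mK)^D$ maps $\mathcal U\to[K]$ such that each $h\in H$ agrees on $\mathcal U$ with one of them outside at most $D$ contexts.

*Proof.* Let $z_1,\dots,z_r$ be the contexts occurring in $\mathcal U$. For $V\subset H$, let $\Phi_i(V)$ count the sets $\{(u_j,\{a_j,b_j\})\}$ that are shattered by $V$ and whose points lie in $\mathcal U$ with distinct contexts among $z_i,\dots,z_r$. The empty set is counted if and only if $V\ne\emptyset$. Then $\Phi_1(H)\le(mK^2)^d$.

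Write $V_{u,a}=\{f\in V:f(u)=a\}$. If $u$ has context $z_i$ and $a\ne b$, then
$$
\Phi_i(V)\ge\Phi_{i+1}(V_{u,a})+\Phi_{i+1}(V_{u,b}). \tag{A.1}
$$
Indeed, a set shattered by both subclasses is counted on the left both with and without $(u,\{a,b\})$.

To encode $h$, start with $V=H$ and go through $i=1,\dots,r$. At each point $u$ with context $z_i$, guess the smallest label $a$ that maximizes $\Phi_{i+1}(V_{u,a})$. If all these guesses agree with $h$, keep $V$. Otherwise, record one pair $(u,h(u))$ at which the guess was wrong, and replace $V$ by $V_{u,h(u)}$.

The current value of $\Phi$ never increases. It stays at least $1$, because $h\in V$. By (A.1), each record at least halves it. So there are at most $D$ records. The set of records determines all the guesses, and there are at most $(1+mK)^D$ such sets. ∎

*Proof of Lemma 5.2.* We start with (ii). Put $D=\lfloor d\log_2(2mK^2)\rfloor$ and $Q=(1+2mK)^D$. Let $S_1'$ be an independent copy of $S_1$. For $f\in H$, let $N(f)$ and $N'(f)$ be the numbers of distinct contexts among the points of $S_1$ and of $S_1'$ at which $f\ne h$.

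Generate the two samples by drawing $m$ pairs of observations and then assigning a random member of each pair to $S_1$. Before this assignment, apply Lemma A.1 to all $2m$ points. For each resulting map $\varphi$, choose a set $I_\varphi$ of observations that contains exactly one disagreement between $\varphi$ and $h$ from each context in which there is one. If $\varphi$ is the map belonging to $f$, then
$$N'(f)\le|I_\varphi|+D,\qquad N(f)\ge|I_\varphi\cap S_1|-D .$$
Since $(1+e^{-1})/2\le e^{-1/3}$ and $e^{-1}\le e^{-2/3}$, the random assignment gives $\mathbb E\exp(|I_\varphi|/3-|I_\varphi\cap S_1|)\le1$. Summing over $\varphi$,
$$
\mathbb E\exp\Big\{\tfrac13\sup_{f\in H}\big(N'(f)-3N(f)\big)\Big\}\le Qe^{4D/3}.
$$
Apply Jensen's inequality conditionally on $S_1$, and then Markov's inequality. With probability at least $1-1/m$,
$$
\mathbb EN'(f)\le3N(f)+4D+3\log(mQ)\qquad\text{for all }f\in H, \tag{A.2}
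$$
where the expectation is over $S_1'$ only.

Now apply Lemma A.1 to $S_1$. For each resulting map, choose a member of $H$ that agrees with it outside at most $D$ contexts, if there is one. This gives $H_0\subset H$ with $|H_0|\le Q$, and some $f\in H_0$ has $N(f)\le2D$. On the event (A.2), this $f$ satisfies
$$\mathbb EN'(f)\le M:=10D+3\log(mQ)\le Cd\log^2m .$$
Let $a_z=P(f\ne h,Z=z)$, and let $a_*$ be the probability that $f\ne h$ and $Z$ is not an atom. Then
$$
\mathbb EN'(f)=ma_*+\sum_z\big(1-(1-a_z)^m\big)\ge\frac12\Big(ma_*+\sum_z\min(1,ma_z)\Big).
$$
Hence $A=\{z:a_z>1/m\}$ satisfies $|A|\le2M$ and $\rho_{A^c}(f,h)\le2M/m$.

Let $G$ consist of all rules that equal the label frequencies of $S_2$ on some set of at most $2M$ contexts occurring in $S_2$, and equal a member of $H_0$ elsewhere. This set is $(\kappa+4M)$-ordered, and $|G|\le Q(m+1)^{2M}$.

Consider the rule $g\in G$ built from $f$ and from the contexts of $A$ that occur in $S_2$. If $z\in A$ occurs $n_z\ge0$ times, the conditional expected error of $g$ at $z$ is at most $\sqrt{K/(n_z+1)}$. With $p_z=P(Z=z)$, we have $\mathbb E(n_z+1)^{-1}\le1/(mp_z)$. Therefore, conditionally on $S_1$,
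$$
\mathbb E\,\Delta_A(g)\le\sum_{z\in A}\sqrt{Kp_z/m}\le\sqrt{K|A|/m}. \tag{A.3}
$$
Altogether,
$$\mathbb E\min_G\Delta\le\Delta(h)+2M/m+\sqrt{2KM/m}+1/m .$$
Since $\Delta\le1$, this proves (ii).

For (i), we use Natarajan's lemma: a class with $d(H)\le d$ induces at most $(mK^2)^d$ label patterns on $m$ points (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Let $G$ contain one member of $H$ for each pattern on $S_1$. Repeat the proof of (A.2) with $N$ and $N'$ counting observations instead of contexts, with $\varphi$ ranging over the patterns on the $2m$ points, and with $I_\varphi$ the set of all disagreements. This gives (A.2) with $D=0$ and $Q=(2mK^2)^d$. The member $f\in G$ with $N(f)=0$ then satisfies $m\rho(f,h)\le3\log(mQ)$. ∎
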